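# Estimating the probability of an arbitrary failure set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drees and de Haan proved asymptotic normality of an extreme value estimator for the probability of a bivariate, increasing failure set of fixed shape. We show that, with the usual marginal estimators and negligible bias, the same estimator is asymptotically normal for arbitrary Borel failure sets in any dimension if the exponent measure has a Sobolev density. This smoothness condition is sharp. When the marginal errors dominate, the normalized error is bounded in probability for every relatively compact Borel set if and only if the density has locally bounded variation. It converges in law for every such set if and only if the density is locally in $W^{1,1}$. Our expansion also contains the error made in estimating the dependence structure. It thus gives the limit law when the marginal fits are much more accurate than the fit of the dependence, a case that was left open.

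*Keywords:* asymptotic normality; differentiable measure; exponent measure; failure set; multivariate extremes; total variation.

## 1. Introduction

### 1.1. Motivation

Consider an insurer that protects its portfolio with a catastrophe bond triggered by an industry loss index. The outcome it must fear is that its own loss is very large while the index stays below the trigger. Similarly, a reinsurer may ask whether an aggregate loss will end in a given high layer, and an engineer whether high waves will arrive with a period close to a resonance period of a structure.

Each of these problems concerns a set that contains few or no observations. None of the sets is increasing, since raising one coordinate can turn a failure into a non-failure. The limit theorem of Drees and de Haan [10] therefore does not apply. We show that the geometry of the failure set can be dispensed with altogether, and we determine what this requires of the exponent measure.

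### 1.2. Extreme value approximations

Let $X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$, be i.i.d. with marginal distribution functions $F_j$, and put $U_j(t)=F_j^\leftarrow(1-1/t)$. We assume that their distribution is in a max-domain of attraction. Thus
$$
\frac{U_j(tx)-b_j(t)}{a_j(t)}\to\phi_{\gamma_j}(x):=\frac{x^{\gamma_j}-1}{\gamma_j},\qquad t\to\infty,
$$
with $\phi_0=\log$. The extremal dependence is described by an exponent measure $\nu$ satisfying $\nu(sB)=\nu(B)/s$ and $\nu\{x_j>1\}=1$.

Throughout, the restriction of $\nu$ to $(0,\infty)^d$ has a Lebesgue density $\eta$. Let $\mu$ be the image of this restriction under $y_j=\phi_{\gamma_j}(x_j)$. Its density is
$$
f(y)=\eta(x)\prod_{j}x_j^{1-\gamma_j}\quad\text{on }\Omega:=\{y\mid 1+\gamma_jy_j>0\text{ for all }j\},
$$
and $f=0$ elsewhere. We write $\gamma^+=\max(\gamma,0)$ and $\gamma^-=\min(\gamma,0)$.

The $j$th margin is fitted from its $k_j$ largest observations. With $a_j=a_j(n/k_j)$ and $b_j=b_j(n/k_j)$, the generalized Pareto approximation of $U_j$ is $T_j(t)=b_j+a_j\phi_{\gamma_j}(tk_j/n)$. We standardize at the level $t$ by
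$$
N_t(z):=\Big(\frac{z_j-T_j(t)}{a_j(tk_j/n)^{\gamma_j}}\Big)_{j\le d},\qquad \mu_{n,t}(B):=tP\{N_t(X_1)\in B\}.
$$
The extreme value approximation then reads $\mu_{n,t}\approx\mu$.

### 1.3. Construction of the estimator

We want to estimate $p_n=P\{X_1\in D_n\}$ for a Borel set $D_n$. Given estimators $\hat a_j,\hat b_j,\hat\gamma_j$, multiplying the fitted return period of every coordinate by a blow-up factor $c_n$ amounts to the affine map
$$
\hat L(z)_j=\hat b_j+\hat a_j\phi_{\hat\gamma_j}(c_n)+c_n^{\hat\gamma_j}(z_j-\hat b_j).
$$
By homogeneity, this should multiply the probability of failure by about $c_n$. This leads to
$$
\hat p_n:=\frac1{nc_n}\sum_{i=1}^n1\{\hat L(X_i)\in D_n\}.
$$
This is the estimator of [10], where $c_n$ is written as $ke_n/n$. The affine form fixes a convention for points outside the fitted supports.

### 1.4. Earlier work

Estimators of this type go back to de Haan and Sinha [6]. The closest result is Theorem 2.1 of [10]. There $d=2$, the spectral density is continuous, $np_n$ is bounded, and $D_n=U(d_nS^*)$ for a fixed increasing set $S^*$. Higher dimensions are discussed without proof. The expansion contains only the marginal errors, and the authors point out that it reduces to an upper bound when the margins are fitted from many more observations than the dependence structure.

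Other work changes the model. Draisma et al. [9] treat asymptotic independence. De Valk [7] covers continuity sets of a large deviation rate function and proves consistency on the logarithmic scale. Kiriliouk and Zhou [12] and Boulin and Bücher [4] reach higher dimensions through max-linear and factor models.

The main obstacle for general sets is that $\hat L$ is computed from the observations that are then counted. The usual remedy is a uniform bound on an empirical process [10, 15]. For Borel sets even uniform consistency fails (Remark 3.4). We use instead that each part of the sample is shielded by the randomness which the remaining part puts into $\hat L$. This is related to sample splitting [13] and to information bounds in adaptive data analysis [11], but the sample is split only in the proof.

Our converse is a statistical counterpart of the characterization of Skorohod and Fomin differentiable measures by $BV$ and $W^{1,1}$ densities; see Bogachev [3]. Its proof borrows the category argument behind the Nikodym and Vitali–Hahn–Saks theorems, and a minimax step familiar from Nikishin–Maurey factorization.

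### 1.5. Outline

Section 2 contains the expansion, its converse and confidence intervals. In Section 3 we verify the conditions for standard estimators and models, including the setting of [10]. The proofs are given in Section 4.

## 2. Main results

### 2.1. Analysis of the estimation error

Let $d_n$ be a level such that
$$
S_n:=N_{d_n}(D_n)\subset K:=\{y\mid\max_jy_j\ge0\}.
$$
This says only that every failure exceeds $T_j(d_n)$ in some coordinate $j$. The statistician need not know $d_n$. Put $t_n=d_n/c_n$ and $m=n/t_n$, so that about $m\mu(S_n)$ observations are counted by $\hat p_n$. Further, let
$$
Y_i=N_{t_n}(X_i),\qquad\hat\mu_n(B)=\frac1m\sum_{i=1}^n1\{Y_i\in B\},\qquad A_n=N_{d_n}\circ\hat L\circ N_{t_n}^{-1}.
$$
Then $d_n\hat p_n=\hat\mu_n(A_n^{-1}S_n)$ and $d_np_n=\mu_{n,d_n}(S_n)$. Hence
$$
\begin{aligned}
d_n(\hat p_n-p_n)={}&(\hat\mu_n-\mu_{n,t_n})(A_n^{-1}S_n)+(\mu_{n,t_n}-\mu)(A_n^{-1}S_n)\\
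&+\big(\mu(A_n^{-1}S_n)-\mu(S_n)\big)+(\mu-\mu_{n,d_n})(S_n)\\
=:{}&I+II+III+IV.
\end{aligned}\tag{2.1}
$$
Term $I$ is the counting error, $III$ is caused by the marginal fits, and $II$ and $IV$ are bias terms.

The order of the $j$th marginal error is $\delta_{nj}=w_{nj}/\sqrt{k_j}$, where
$$
w_{nj}=\begin{cases}\log c_n,&\gamma_j>0,\\ \log c_n\,\big(\tfrac12\log c_n+\log(k_j/m)\big),&\gamma_j=0,\\ (d_nk_j/n)^{-\gamma_j},&\gamma_j<0.\end{cases}
$$
We put $\delta_n=\max_j\delta_{nj}$ and $\sigma_n=\delta_n+m^{-1/2}$.

For maps of the form $A(y)_j=y_j+u_jy_j+u_j'$, let $\|A-A'\|$ be the largest absolute difference of corresponding coefficients. We write $\mathcal A(\varepsilon)$ for the set of such maps with $\|A-\mathrm{id}\|\le\varepsilon$.

### 2.2. Conditions for asymptotic normality

The sequences are subject to the following conditions.

**(S1)** $c_n\to\infty$, $m\to\infty$, and for all $j$, $m=O(k_j)$ and $k_j/n\to0$.

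**(S2)** $\delta_n\to0$.

Thus $m$ may be of any smaller order than the $k_j$, and $np_n$ need not be bounded.

The marginal estimators enter through $\theta_n=(\Gamma_{nj},\tau_{nj})_{j\le d}\in\mathbb R^{2d}$, where
$$
\Gamma_{nj}=\sqrt{k_j}(\hat\gamma_j-\gamma_j),\qquad\tau_{nj}=\sqrt{k_j}\Big(\frac{\hat a_j-\hat\gamma_j(\hat b_j-b_j)}{a_j}-1\Big).
$$
For $\Lambda\subset\{1,\dots,n\}$ write $X_\Lambda=(X_i)_{i\in\Lambda}$.

**(M1)** $\hat\gamma_j-\gamma_j$, $\hat a_j/a_j-1$ and $(\hat b_j-b_j)/a_j$ are $O_P(k_j^{-1/2})$.

**(M2)** $\theta_n$ is a measurable function of a subvector $W_n$ with the following property. If $\lambda<1$, $|\Lambda_n|\le\lambda n$ and $z_n\to0$ is non-random, then the total variation distance between the laws of $(X_{\Lambda_n},W_n+z_n)$ and $(X_{\Lambda_n},W_n)$ tends to $0$.

**(M3)** Each $F_j$ is continuous in its upper tail, and there are square integrable functions $\psi_j:(0,\infty)\to\mathbb R^2$ with bounded support such that
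$$
(\Gamma_{nj},\tau_{nj})=k_j^{-1/2}\sum_{i=1}^n(\psi_{nij}-E\psi_{nij})+o_P(1),\qquad\psi_{nij}=\psi_j\big(n(1-F_j(X_{ij}))/k_j\big).
$$

Conditions (M1) and (M3) express the usual rate and asymptotic linearity. We denote the covariance matrix of the linear terms in (M3) by $\Sigma_n$. It is bounded.

Condition (M2) says that shifts of the estimate which are small relative to its standard error cannot be detected from a fraction of the data. Proposition 3.1 verifies it for the Hill and moment estimators.

Next we require the bias to be negligible. An orthant is a product of factors $(-\infty,0)$ or $[0,\infty)$.

**(D1)** For some $r>0$, the set $G=\{y\mid\max_jy_j>-r\}$ satisfies $\mu(G)<\infty$ and $\mu_{n,t_n}(G)=O(1)$. Moreover, $(\mu_{n,d_n}-\mu)(S_n)=o(\sigma_n)$, and for every $M>0$ and every orthant $O$,
$$
\sup_{A\in\mathcal A(M\delta_n)}\big|(\mu_{n,t_n}-\mu)(O\cap A^{-1}S_n)\big|=o(\sigma_n).
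$$

Note that $A^{-1}K\subset G$ for $A$ near the identity. Hence (D1) holds for all sequences of Borel sets if $\mu(G)<\infty$ and the total variation distance between $\mu_{n,t}$ and $\mu$ on $G$ is $o(\sigma_n)$ for $t\in\{t_n,d_n\}$. The bias condition of [10] uses a different family of test sets. The sufficient condition offered there is also a total variation bound.

Finally, we need one of two smoothness conditions. Let $h_j(y)=1+\gamma_j^+y_j$.

**(Qa)** There are $\varepsilon>0$ and $f_0\in W^{1,1}(\mathbb R^d)$ with $y_j\partial_jf_0\in L^1$ for all $j$, such that $f=f_0$ on $A^{-1}S_n$ for all $n$ and all $A\in\mathcal A(\varepsilon)$. In this case put
$$
J_{nj}=-\int_{S_n}\partial_j(h_jf)\,dy.
$$

**(Qb)** The density $f$ is continuous on $\Omega$, the perimeters of the $S_n$ are locally bounded in $\Omega$ uniformly in $n$, and $1_{S_n}\to1_S$ in $L^1_{\rm loc}(\Omega)$. For all $M,\varepsilon>0$ there is a compact set $\Omega'\subset\Omega$ such that, for large $n$,
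$$
\sup_{A\in\mathcal A(M\delta_n)}\mu\big((A^{-1}S_n\,\triangle\,S_n)\setminus\Omega'\big)\le\varepsilon\delta_n.\tag{2.2}
$$
In this case put $J_{nj}=\int_\Omega h_jf\,d(\partial_j1_S)$, where the measure $\partial_j1_S$ is the distributional derivative.

Condition (Qa) imposes no regularity on the sets. If $\eta\in W^{1,1}_{\rm loc}$, it holds for all Borel sets $S_n$ within a fixed compact subset of $\Omega$. In Example 3.3 it holds for all Borel subsets of $K$. Condition (Qb) trades smoothness of $f$ for regularity of the sets, and it covers the setting of [10].

### 2.3. Asymptotic approximation of the estimator

Define
$$
\xi_{nj}=\begin{cases}\Gamma_{nj}/\gamma_j,&\gamma_j>0,\\ \Gamma_{nj},&\gamma_j=0,\\ \Gamma_{nj}/\gamma_j^2-\tau_{nj}/\gamma_j,&\gamma_j<0.\end{cases}
$$
The sum $\sum_j\delta_{nj}J_{nj}\xi_{nj}$ is a linear form in $\theta_n$, which we write as $g_n^\top\theta_n$.

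**Theorem 2.1.** *Assume (S1), (S2), (M1), (M2), (D1), and either (Qa) or (Qb). Then the $J_{nj}$ are bounded and*
$$
d_n(\hat p_n-p_n)=\sum_{j=1}^d\delta_{nj}J_{nj}\xi_{nj}+m^{-1/2}Z_n+o_P(\sigma_n),\qquad Z_n:=m^{1/2}I=O_P(1).\tag{2.3}
$$
*Suppose that (M3) holds too.*

*(i) If $m=o(\min_jk_j)$, then $Z_n$ is asymptotically $\mathcal N(0,\mu(S_n))$ and asymptotically independent of $\theta_n$.*

*(ii) Let $v_n^2=g_n^\top\Sigma_ng_n+\mu(S_n)/m$. If $\liminf v_n/\sigma_n>0$, then*
$$
d_n(\hat p_n-p_n)/v_n\to\mathcal N(0,1)\quad\text{weakly}.
$$

*If (Qb) holds and the sets $D_n$ are increasing, all assertions hold without (M2).*

The sets may change arbitrarily with $n$. Therefore, if (Qa) and (D1) hold for all sequences of Borel subsets of $K$, the approximation in law is uniform over these sets.

Theorem 2.1 of [10] corresponds to increasing sets, (Qb), $d=2$ and $m\asymp k_1=k_2$; see Proposition 3.2(ii). In that case the second term of (2.3) is negligible, and the first is the expansion of [10] with the opposite sign. The sign in Lemma 5.3 of [10] is lost in Corollary 5.5 there, which does not matter for centered normal limits.

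Expansion (2.3) also settles the case left open in [10]. If the coefficients do not degenerate, the marginal error dominates when $m\delta_n^2\to\infty$, and the counting error dominates when $m\delta_n^2\to0$. In between, the two errors are asymptotically independent and their variances add.

### 2.4. Necessity of the smoothness condition

Let $\Omega_0=\{y\in\Omega\mid\max_jy_j>0\}$, and let $\mathcal S$ be the family of Borel sets with compact closure in $\Omega_0$. For $S\in\mathcal S$ take $D_n=N_{d_n}^{-1}(S)$, and denote the normalized error by $e_n(S)=d_n(\hat p_n-p_n)/\delta_n$.

**Theorem 2.2.** *Assume (S1), (S2), (M1), (M2), and (D1) for every $S\in\mathcal S$. Suppose that $m\delta_n^2\to\infty$ and that $\zeta_n:=(\delta_{nj}\xi_{nj}/\delta_n)_{j\le d}$ converges weakly to a non-singular normal law.*

*(i) $e_n(S)=O_P(1)$ for every $S\in\mathcal S$ if and only if $\eta\in BV_{\rm loc}((0,\infty)^d)$.*

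*(ii) $e_n(S)$ converges weakly for every $S\in\mathcal S$ if and only if $\eta\in W^{1,1}_{\rm loc}((0,\infty)^d)$. All the limits are then normal, possibly degenerate.*

No uniformity in $S$ is assumed here, and in (ii) nothing is assumed about the form of the limits. In particular, a continuous and positive spectral density, as in [10], does not suffice once monotonicity is dropped (Remark 3.4). The theorem concerns $\hat p_n$; we do not claim a lower bound for other estimators.

### 2.5. Asymptotic confidence intervals

The variance can be estimated without estimating derivatives of $f$. For $u=(u_j,u_j')_{j\le d}$, let $\hat p_n(u)$ be the estimator computed from $\hat\gamma_j+u_j/\sqrt{k_j}$, $\hat a_j(1+u_j'/\sqrt{k_j})$ and $\hat b_j$. Let $\mathbf e_1,\dots,\mathbf e_{2d}$ be the unit vectors, and let $V$ be a standard normal vector independent of the data. For a step size $R_n$ and a covariance estimator $\hat\Sigma_n$, put
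$$
\hat g_{nl}=\frac{\hat p_n(R_n\mathbf e_l+V)-\hat p_n}{R_n},\qquad\hat v_n^2=\hat g_n^\top\hat\Sigma_n\hat g_n+\frac{\hat p_n}{nc_n}.
$$

**Corollary 2.3.** *Assume the conditions of Theorem 2.1(ii), and let $\hat\Sigma_n-\Sigma_n\to0$ in probability. Let $R_n\to\infty$ and $R_n\delta_n\to0$. Suppose that (D1) and, in case (Qb), also (2.2) remain true with $R_n\delta_n$ in place of $\delta_n$. Then $(\hat p_n-p_n)/\hat v_n\to\mathcal N(0,1)$ weakly.*

The resulting intervals do not require knowledge of $d_n$, of the signs of the $\gamma_j$, or of which error dominates.

## 3. Verification of the conditions

Let $\hat b_j$ be the $(k_j+1)$th largest of $X_{1j},\dots,X_{nj}$. Let $M_{sj}$ be the mean of $\log^s(X_{ij}/\hat b_j)$ over the $k_j$ largest. For $\gamma_j>0$, the Hill fit is $\hat\gamma_j=M_{1j}$, $\hat a_j=\hat\gamma_j\hat b_j$. For general $\gamma_j$, the moment fit of [8] is
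$$
\chi_j=1-\tfrac12\big(1-M_{1j}^2/M_{2j}\big)^{-1},\qquad\hat\gamma_j=M_{1j}+\chi_j,\qquad\hat a_j=\hat b_jM_{1j}(1-\chi_j).
$$

**Proposition 3.1.** *Assume (S1), $U_j(\infty)>0$, and that the ratios $k_j/k_1$ have positive finite limits. Suppose that, on some compact box $Q\subset(0,\infty)^d$,*
$$
(n/k_1)\,P\big\{((X_{1j}-b_j)/a_j)_{j\le d}\in\cdot\,\big\}
$$
*converges in total variation to a non-zero absolutely continuous measure. Then the Hill fit and the moment fit satisfy (M2) whenever they satisfy (M1).*

Neither a rate of convergence nor smoothness of the limit density is needed here.

**Proposition 3.2.** *(i) Let $\eta$ be continuous with $\eta(x)\le C|x|^{-d-1}$, and let $|\gamma_j|<1$ for all $j$. Suppose that every line parallel to a coordinate axis meets $D_n$ in at most $l$ intervals, with $l$ fixed. Then, for any $\delta_n\to0$, every subsequence has a further subsequence along which (Qb) holds.*

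*(ii) Under the assumptions of Theorem 2.1 of [10], identify $D_n$ with its increasing hull, which has the same probability, and take $k_1=k_2=k$. After multiplying $d_n$ by a constant if necessary, (S1), (S2), (M1) and (Qb) hold. If $S^*=\{x_2\ge q(x_1)\}$, then*
$$
J_{n2}=\int_{\{0<q<\infty\}}q(u)^{1-\gamma_2^-}\eta(u,q(u))\,du,
$$
*and $J_{n1}$ is given by the symmetric formula with $q^\leftarrow$.*

Part (i) applies, for instance, to convex sets, to layers, and to Boolean combinations of a bounded number of increasing sets. By part (ii), Theorem 2.1 contains the main theorem of [10], apart from the choice of test sets in the bias condition.

**Example 3.3.** For the Gumbel copula with parameter $\vartheta>1$ in dimension $d\ge2$,
$$
\eta(x)=C\prod_jx_j^{-\vartheta-1}\Big(\sum_jx_j^{-\vartheta}\Big)^{1/\vartheta-d}.
$$
Since $x_j\partial_j\log\eta$ is bounded, we have $(1+|y_j|)|\partial_jf|\le C(1+x_j^{-\gamma_j}+|\log x_j|)f$. Moreover, $\mu\{x_j>s\}=1/s$ and $\mu(G\cap\{x_j<s\})=O(s^{\vartheta-1})$. Hence this bound is integrable over $G$ if $-1<\gamma_j<\vartheta-1$.

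In that case $f$ also tends to $0$ at the boundary of $\Omega$ along lines parallel to the axes. So (Qa) holds for all Borel sets $S_n\subset K$, with $f_0(y)=f(y)(1-\prod_j\chi(y_j))$. Here $\chi$ is smooth, equal to $1$ below $-r$ and equal to $0$ above $-r/2$. This includes the Gumbel models simulated in [10] and the range $1<\vartheta<2$ excluded there.

**Remark 3.4.** Let $d=2$, and let $\nu$ have an arbitrary positive spectral density and no mass on the axes. Let the law of $X_1$ be the restriction of $\nu$ to the set $\{\max_jx_j>x_0\}$ of mass one, and take $a_j(t)=b_j(t)=t$. Then $\mu_{n,t}=\mu$ on $G$ for large $t$. Use the Hill fit with $k_1=k_2=m$ and $d_n=n$. The Hill estimators are jointly asymptotically normal with correlation $\nu\{x_1>1,x_2>1\}<1$. By Proposition 3.1, all assumptions of Theorem 2.2 hold. If the spectral density is continuous but nowhere differentiable, the rate $\delta_n$ therefore fails for some fixed Borel set.

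The same model, with a smooth density, shows that (M2) cannot be omitted. Let $S$ be an open dense subset of an open box $Q\in\mathcal S$ with $\mu(S)<\mu(Q)$. Consider the finitely many points $A_n(Y_i)$ in $Q$. The translations that move all of them into $S$ are open and dense in a neighborhood of $0$. Changing the $\hat a_j$ translates $A_n$. Hence an arbitrarily small data-dependent change of the $\hat a_j$, which preserves (M1) and (M3), gives $d_n\hat p_n\ge\mu(Q)+o_P(1)$, whereas $d_np_n=\mu(S)$.

## 4. Proofs

Lemmas 4.1 and 4.2 deal with term $III$ of (2.1). Lemmas 4.3 and 4.4 treat term $I$ under (M2), and Lemma 4.5 does so for increasing sets. The letter $C$ denotes constants that may change from line to line. For standard facts on $BV$ functions we refer to [1, Chapter 3].

**Lemma 4.1.** *Assume (S1). The map $A_n$ is a non-random function of $\theta_n$. If $R_n\ge1$ and $R_n\delta_n\to0$, then, uniformly for $|\theta_n|\le R_n$ and $y\in\mathbb R^d$,*
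$$
A_n(y)_j=y_j+\delta_{nj}\xi_{nj}h_j(y)+o(R_n\delta_n)(1+|y_j|).
$$

*Proof.* We omit the indices and put $\kappa=k/m$, $\Delta=\hat\gamma-\gamma$ and $s=1+\tau/\sqrt k$. By (S1), $\kappa$ is bounded away from $0$. Hence $\log c=O(w)$ and $\Delta\log c\to0$.

After the standardization $z\mapsto(z-b)/a$, the map $\hat L$ becomes $z\mapsto c^{\hat\gamma}z+s\phi_{\hat\gamma}(c)$. Since $\phi_\gamma(c\kappa)=c^\gamma\phi_\gamma(\kappa)+\phi_\gamma(c)$, we obtain
$$
A(y)=c^\Delta y+\kappa^{-\gamma}\Big[(c^\Delta-1)\phi_\gamma(\kappa)+c^{-\gamma}\big(s\phi_{\hat\gamma}(c)-\phi_\gamma(c)\big)\Big].
$$
For $\gamma\ne0$ this is
$$
A(y)-y=(c^\Delta-1)\Big(y+\frac1\gamma\Big)+\kappa^{-\gamma}\Big(\frac s{\hat\gamma}-\frac1\gamma\Big)(c^\Delta-c^{-\gamma}).
$$
Here $c^\Delta-1=(1+o(1))\Delta\log c$ and $s/\hat\gamma-1/\gamma=k^{-1/2}(\tau/\gamma-\Gamma/\gamma^2+o(R))$.

If $\gamma>0$, the first summand gives the main term and the second is $O(Rk^{-1/2})$. If $\gamma<0$, then $\log c=o(w)$ and $\kappa^{-\gamma}(c^\Delta-c^{-\gamma})\sim-w$, so the second summand gives the main term.

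For $\gamma=0$,
$$
A(y)-y=(c^\Delta-1)(y+\log\kappa)+s\phi_\Delta(c)-\log c,
$$
and $\phi_\Delta(c)=\log c+(\frac12+o(1))\Delta\log^2c$. The assertion follows from $\log c=o(w)$ and $(|\log\kappa|+\log c)\log c=O(w)$. ∎

Under (M1) and (S2), it follows that $\|A_n-\mathrm{id}\|=O_P(\delta_n)$. Hence (D1) yields
$$
II+IV=o_P(\sigma_n).\tag{4.1}
$$

For a function $g$ put $g^A=(g\circ A^{-1})/\det A$, so that $\int_{A^{-1}S}g=\int_Sg^A$. We shall use two bounds for $A,A'$ near the identity. The first is
$$
\|g^A-g\|_1\le C\|A-\mathrm{id}\|\,\|g\|_*,\qquad\|g\|_*:=\|g\|_1+\sum_j\|(1+|y_j|)\partial_jg\|_1.\tag{4.2}
$$
For the second, let $g\in BV_{\rm loc}(\Omega)$, let $\Omega'$ be compact, and let $\Omega''$ be a relatively compact open neighborhood of $\Omega'$ in $\Omega$. Then
$$
\int_{\Omega'}|g\circ A-g\circ A'|\le C\|A-A'\|\,|Dg|(\Omega'').\tag{4.3}
$$
For smooth $g$, both follow by integrating the derivative along the segment between the two affine maps and changing variables. The general case follows by approximation. Here $C_c^\infty$ is dense with respect to $\|\cdot\|_*$, as one sees by multiplying with a dilated cut-off function and mollifying.

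**Lemma 4.2.** *Assume $\delta_n\to0$ and (Qa) or (Qb). Then the $J_{nj}$ are bounded. If $z_n\in\mathbb R^d$ is bounded and the non-random affine maps $B_n$ satisfy*
$$
B_n(y)_j=y_j+\delta_nz_{nj}h_j(y)+o(\delta_n)(1+|y_j|),
$$
*then $\mu(B_n^{-1}S_n)-\mu(S_n)=\delta_n\sum_jz_{nj}J_{nj}+o(\delta_n)$.*

*Proof.* For $g\in C_c^\infty$, Taylor's formula gives
$$
\Big\|g^{B_n}-g+\delta_n\sum_jz_{nj}\partial_j(h_jg)\Big\|_1=o(\delta_n).\tag{4.4}
$$
By (4.2) and density, this extends to $g=f_0$. Integration over $S_n$ proves the lemma under (Qa).

Under (Qb) we have $1_S\in BV_{\rm loc}(\Omega)$. For $g\in C_c^\infty(\Omega)$, (4.4) gives
$$
\delta_n^{-1}\int g\,(1_{B_n^{-1}S_n}-1_{S_n})=\sum_jz_{nj}\int h_jg\,d(\partial_j1_S)+o(1).\tag{4.5}
$$
By (4.3), applied to $1_{S_n}$, and uniform approximation, (4.5) holds for all $g\in C_c(\Omega)$.

Fix $\varepsilon>0$ and a large $M$, and take $\Omega'$ from (2.2). Apply (4.5) with $z_n$ the $j$th unit vector and $g=\varphi f$, where $\varphi\in C_c(\Omega\setminus\Omega')$ and $|\varphi|\le1$. Taking the supremum over $\varphi$ yields
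$$
\int_{\Omega\setminus\Omega'}h_jf\,d|\partial_j1_S|\le\varepsilon.
$$
In particular, $J_{nj}$ is finite. Now apply (4.5) to the given $B_n$ and $g=\varphi f$, with $\varphi\in C_c(\Omega)$ and $1_{\Omega'}\le\varphi\le1$. Removing $\varphi$ changes each side by at most $C\varepsilon$. ∎

Lemma 4.2 holds for all non-random sequences, and hence uniformly over bounded values of $\theta_n$. Together with Lemma 4.1 and (M1), it gives
$$
III=g_n^\top\theta_n+o_P(\delta_n).\tag{4.6}
$$

**Lemma 4.3.** *Under (S1), (S2), (M1), (M2) and (D1), $Z_n=O_P(1)$.*

*Proof.* Write $A_n=A_{n,W_n}$, and put $B(w)=G\cap A_{n,w}^{-1}S_n$ and
$$
Z_\Lambda(w)=m^{-1/2}\sum_{i\in\Lambda}\big(1\{Y_i\in B(w)\}-P\{Y_1\in B(w)\}\big).
$$
With probability tending to one, $Z_n=Z_{\{1,\dots,n\}}(W_n)$. For non-random $w$,
$$
EZ_\Lambda(w)^2\le(|\Lambda|/n)\,\mu_{n,t_n}(G)\le C|\Lambda|/n.
$$
Suppose that a random vector $W'$ has a conditional density, given the sample, bounded by $H$. By Fubini's theorem and Chebyshev's inequality, for every ball $\mathcal B$,
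$$
P\{|Z_\Lambda(W')|>x,\ W'\in\mathcal B\}\le H\int_{\mathcal B}P\{|Z_\Lambda(w)|>x\}\,dw\le\frac{CH\,\mathrm{Leb}(\mathcal B)\,|\Lambda|}{nx^2}.\tag{4.7}
$$

Let $V$ be an independent standard normal vector. Let $\beta_\lambda(\varepsilon)$ be the upper limit, as $n\to\infty$, of the largest total variation distance between the laws of $(X_\Lambda,W_n+\varepsilon V)$ and $(X_\Lambda,W_n)$ over $|\Lambda|\le\lambda n$. Since (M2) holds for all null sequences, $\beta_\lambda(\varepsilon)\to0$ as $\varepsilon\to0$.

For $|\Lambda_n|\le2n/3$, inequality (4.7) with $W'=W_n+\varepsilon V$ gives
$$
\limsup_nP\{|Z_{\Lambda_n}(W_n)|>x\}\le\limsup_nP\{W_n\notin\mathcal B\}+\beta_{2/3}(\varepsilon)+\frac{C(\varepsilon,\mathcal B)}{x^2}\limsup_n\frac{|\Lambda_n|}n.\tag{4.8}
$$
Choosing first $\mathcal B$ and $\varepsilon$, and then $x$, shows that $Z_{\Lambda_n}(W_n)=O_P(1)$. Apply this to the two halves of the sample and add. ∎

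**Lemma 4.4.** *Assume the conditions of Lemma 4.3, (M3), and (Qa) or (Qb). If $m=o(\min_jk_j)$, $\mu(S_n)\to s^2$ and $\theta_n\to\theta$ weakly, then $(\theta_n,Z_n)\to(\theta,Z)$ weakly, where $Z\sim\mathcal N(0,s^2)$ is independent of $\theta$.*

*Proof.* Let $\mathcal E_\Lambda$ record which of the $Y_i$, $i\in\Lambda$, lie in $G$, together with their values. Replace each $X_i$ with $Y_i\in G$ by an independent draw from the law of $X_1$ given $Y_1\notin G$. The resulting sample is i.i.d. and independent of $\mathcal E_{\{1,\dots,n\}}$.

Let $\theta_n^*$ consist of the sums in (M3) formed from this new sample and centered at their own means. Put $\pi_n=P\{Y_1\in G\}=O(m/n)$. The mean squared distance between the old and the new $j$th sum is at most
$$
2\sup_{\mathrm{Leb}(B)\le n\pi_n/k_j}\int_B|\psi_j|^2+\frac{2\pi_n}{1-\pi_n}\int|\psi_j|^2\to0.
$$
Thus $\theta_n-\theta_n^*=o_P(1)$. Let $W_n^*$ be the subvector of $\theta_n^*$ corresponding to $W_n$.

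Fix $\lambda<1$ and $\Lambda=\{1,\dots,\lfloor\lambda n\rfloor\}$. For fixed $\varepsilon$, the total variation distance between the laws of $(\mathcal E_\Lambda,W_n+\varepsilon V)$ and $(\mathcal E_\Lambda,W_n^*+\varepsilon V)$ is at most $E\min(1,|W_n-W_n^*|/\varepsilon)$, which tends to $0$. The second law is a product measure. Hence the law of $(\mathcal E_\Lambda,W_n)$ is within $2\beta_\lambda(\varepsilon)+o(1)$ of the product of its marginals. As $\varepsilon$ is arbitrary, this distance tends to $0$.

The pair $(\theta_n,Z_\Lambda(W_n))$ is a function of $(\mathcal E_\Lambda,W_n)$, so we may treat $W_n$ as independent of $\mathcal E_\Lambda$. Given $W_n$, the variable $m^{1/2}Z_\Lambda(W_n)$ is then a centered binomial variable. By (4.1) and (4.6), its variance is $m(\lambda s^2+o_P(1))$. Therefore $(\theta_n,Z_\Lambda(W_n))\to(\theta,\lambda^{1/2}Z)$.

Finally, (4.8) shows that $\limsup_nP\{|Z_{\Lambda^c}(W_n)|>x\}\to0$ as $\lambda\uparrow1$, for every $x>0$. ∎

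**Lemma 4.5.** *If (Qb) holds and the $D_n$ are increasing, Lemmas 4.3 and 4.4 hold without (M2).*

*Proof.* Put $\alpha_n=m^{1/2}(\hat\mu_n-\mu_{n,t_n})$. The variable $\alpha_n(S_n)$ is a normalized binomial variable with variance $\mu(S_n)+o(1)$. It is independent of the vector $\theta_n^*$ above, whose construction did not use (M2). We show that
$$
I=m^{-1/2}\alpha_n(S_n)+o_P(\sigma_n).\tag{4.9}
$$
In the present case, the two lemmas and Theorem 2.1 are to be read with $Z_n:=\alpha_n(S_n)$. The difference is absorbed by the remainder in (2.3).

We use monotone brackets, as in Lemma 5.6 of [10]. Fix $M$ and an orthant $O$. The set $B_A=O\cap A^{-1}S_n$ is monotone in each coefficient of $A$. Hence every cube of coefficients has two corners $A_\pm$ such that $B_{A_-}\subset B_A\subset B_{A_+}$ throughout the cube. For a cube in $\mathcal A(M\delta_n)$ with side $\varepsilon'\delta_n$, (2.2), (4.3) and (D1) give
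$$
\mu_{n,t_n}(B_{A_+}\setminus B_{A_-})\le(2\varepsilon+C(\varepsilon)\varepsilon')\delta_n+o(\sigma_n).
$$
For the whole of $\mathcal A(M\delta_n)$ this bound tends to $0$. By Chebyshev's inequality, $\alpha_n(B_A)-\alpha_n(B_{\rm id})=o_P(1)$ along every non-random sequence of maps in $\mathcal A(M\delta_n)$.

Now cover $\mathcal A(M\delta_n)$ by a fixed number of subcubes with $C(\varepsilon)\varepsilon'\le\varepsilon$. Comparison with their corners yields
$$
\sup_{A\in\mathcal A(M\delta_n)}m^{-1/2}|\alpha_n(B_A)-\alpha_n(B_{\rm id})|\le3\varepsilon\delta_n+o_P(\sigma_n).
$$
Summing over the orthants and letting $\varepsilon\to0$ proves (4.9). ∎

**Proof of Theorem 2.1.** Expansion (2.3) follows from (2.1), (4.1), (4.6) and Lemma 4.3. Without (M2), use (4.9) and take $Z_n=m^{1/2}(\hat\mu_n-\mu_{n,t_n})(S_n)$.

Under (M3), pass to a subsequence along which $\Sigma_n$, $\mu(S_n)$, $g_n/\sigma_n$ and $m^{-1/2}/\sigma_n$ converge. Square integrability of the $\psi_j$ gives Lindeberg's condition, so $\theta_n$ is asymptotically $\mathcal N(0,\Sigma_n)$. Lemmas 4.4 and 4.5 now give (i).

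If $m^{-1/2}/\sigma_n\to0$, the second term in (2.3) is negligible and (ii) follows. Otherwise $m\delta_n^2=O(1)$. Then $m/k_j=O(w_{nj}^{-2})\to0$ for all $j$, and (ii) follows from (i). ∎

**Proof of Theorem 2.2.** By a smooth change of variables and homogeneity, the regularity assertions about $\eta$ are equivalent to the same assertions about $f$ on $\Omega_0$. Fix an open box $Q\in\mathcal S$, and consider only large $n$.

By Lemma 4.1, $\|A_n-\mathrm{id}\|/\delta_n$ converges weakly to a variable with finite fourth moment. Choose $M_n\to\infty$ so slowly that $M_n\delta_n\to0$ and that, with $E_n=\{\|A_n-\mathrm{id}\|\le M_n\delta_n\}$, the variables $\varrho_n=1_{E_n}\|A_n-\mathrm{id}\|/\delta_n$ have bounded fourth moments. Put
$$
r_n=1_{E_n}\,\frac{f^{A_n}-f}{\delta_n},\qquad r_n(\varphi)=\int_Q\varphi\,r_n,\qquad r_n(S)=r_n(1_S).
$$
By (4.1) and Lemma 4.3, $e_n(S)=r_n(S)+o_P(1)$ for Borel sets $S\subset Q$.

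*Sufficiency.* If $f\in BV_{\rm loc}$, then (4.3) gives
$$
\|r_n\|_{L^1(Q)}\le C\varrho_n.\tag{4.10}
$$
The same bound holds on any compact subset of $\Omega_0$, which proves sufficiency in (i). Sufficiency in (ii) follows from Theorem 2.1, with $f_0$ the product of $f$ and a cut-off function.

*Preparations for necessity.* Let $\mathcal M$ be the complete metric space of Borel subsets of $Q$ modulo null sets, with distance $\mathrm{Leb}(S\triangle S')$. For fixed $n$ we have $\|r_n\|_{L^1(Q)}\le2\mu(G)/\delta_n$. Thus $r_n(\varphi_i)\to r_n(\varphi)$ pointwise and boundedly whenever $\varphi_i\to\varphi$ weak\* in $L^\infty(Q)$. Recall that every measurable $\varphi$ with $0\le\varphi\le1_B$ is a weak\* limit of indicators of subsets of $B$.

Choose closed balls $\mathcal V_1,\dots,\mathcal V_d$ around the unit vectors, so small that any points $z^l\in\mathcal V_l$ form a basis. There are $\beta,M>0$ such that the events
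$$
E_{nl}=E_n\cap\{\zeta_n\in\mathcal V_l,\ |\theta_n|\le M\}
$$
have probability at least $2\beta$. Let $\mathcal H_{nl}$ be the set of random variables $H$ with $0\le H\le1_{E_{nl}}/\beta$ and $EH=1$. It is convex and weakly compact in $L^2(P)$.

For $\varphi\in C_c^\infty(Q)$, Lemma 4.1 gives, uniformly on $E_{nl}$,
$$
r_n(\varphi)=\delta_n^{-1}\int f\,(\varphi\circ A_n-\varphi)=\sum_j\zeta_{nj}\int h_jf\,\partial_j\varphi+o(1).
$$
For any $H_{nl}\in\mathcal H_{nl}$, there is a subsequence along which $E[H_{nl}\zeta_n]\to z^l\in\mathcal V_l$. Along it,
$$
\bar r_{nl}:=E[H_{nl}r_n]\to-\sum_jz_j^l\,\partial_j(h_jf)\quad\text{as distributions on }Q.\tag{4.11}
$$
The $z^l$ form a basis, and $h_j$ is smooth and positive on $\Omega$. So it suffices to show that these limits are locally finite measures in case (i), and integrable functions in case (ii).

*Necessity in (i).* The closed sets
$$
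\big\{S\mid\sup_nE\min(1,|r_n(S)|/L)\le\beta/4\big\},\qquad L\in\mathbb N,
$$
cover $\mathcal M$. By Baire's theorem, one of them contains a ball, with center $S_0$ and radius $\rho$, say. Since $r_n(B)=r_n(S_0\cup B)-r_n(S_0\setminus B)$, we have $E\min(1,|r_n(B)|/L)\le\beta/2$ whenever $\mathrm{Leb}(B)<\rho$.

Let $Q'\subset Q$ be an open box of volume less than $\rho$. Taking weak\* limits and splitting into positive and negative parts, we obtain
$$
P\{|r_n(\varphi)|>L\}\le\beta\qquad\text{for all }|\varphi|\le1_{Q'}.
$$
For each such $\varphi$, the normalized indicator $H$ of $E_{nl}\cap\{|r_n(\varphi)|\le L\}$ belongs to $\mathcal H_{nl}$ and satisfies $E[Hr_n(\varphi)]\le L$.

The function $(H,\varphi)\mapsto E[Hr_n(\varphi)]$ is bilinear and separately continuous on a product of convex sets, the first of which is compact. By the minimax theorem [14], a single $H_{nl}$ satisfies this inequality for all $\varphi$. Hence $\|\bar r_{nl}\|_{L^1(Q')}\le L$, and the limit in (4.11) is a finite measure on $Q'$. Since $Q'$ and $Q$ were arbitrary, $f\in BV_{\rm loc}(\Omega_0)$.

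*Necessity in (ii).* By (i), the bound (4.10) holds, so the variables $r_n(S)^2$ are uniformly integrable. Therefore the continuous functions $\Phi_n(S)=Er_n(S)^2$ converge at every point of $\mathcal M$.

Fix $\varepsilon>0$ and apply Baire's theorem to the closed sets
$$
\{S\mid|\Phi_n(S)-\Phi_{n'}(S)|\le\varepsilon/3\text{ for all }n,n'\ge n_1\},\qquad n_1\in\mathbb N.
$$
Using also the continuity of $\Phi_{n_1}$, we find $n_1$ and a ball, with center $S_0$ and radius $\rho$, on which $|\Phi_n-\Phi_n(S_0)|\le\varepsilon$ for all $n\ge n_1$.

Let $\mathrm{Leb}(B)<\rho$. All sets $(S_0\setminus B)\cup B'$ with $B'\subset B$ lie in this ball. By weak\* approximation, the quadratic polynomial
$$
t\mapsto E\big(r_n(S_0\setminus B)+t\,r_n(B)\big)^2
$$
stays within $\varepsilon$ of $\Phi_n(S_0)$ on $[0,1]$. Its second difference at $0,\frac12,1$ equals $\frac12Er_n(B)^2$, so $Er_n(B)^2\le8\varepsilon$. For any $H_{nl}\in\mathcal H_{nl}$, the Cauchy–Schwarz inequality now gives
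$$
\Big|\int_B\bar r_{nl}\Big|\le(8\varepsilon/\beta)^{1/2}\qquad\text{for }n\ge n_1\text{ and }\mathrm{Leb}(B)<\rho.
$$
Thus $(\bar r_{nl})_n$ is uniformly integrable on $Q$. By the Dunford–Pettis theorem, the limits in (4.11) belong to $L^1(Q)$. ∎

**Proof of Corollary 2.3.** The estimator $\hat p_n(u)$ corresponds to the parameter $\theta'=\theta_n+P_nu$, where the matrix $P_n=\mathrm{Id}+O_P(\max_jk_j^{-1/2})$ depends only on the sample. Take $u=R_n\mathbf e_l+V$. Then $\theta'-R_n\mathbf e_l=O_P(1)$, and on the event $\{\det P_n\ge1/2\}$ the conditional density of $\theta'$ is bounded.

Apply (4.7) on this event, with $\theta$ as the index and balls centered at $R_n\mathbf e_l$. It shows that term $I$ for $\hat p_n(u)$ is $O_P(m^{-1/2})$. The bias terms are $o_P(R_n\sigma_n)$. Lemmas 4.1 and 4.2, used at the scale $R_n\delta_n$, show that term $III$ is $R_ng_{nl}+o_P(R_n\delta_n)$.

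Hence $d_n\hat g_n=g_n+o_P(\sigma_n)$. Moreover, $d_n^2\hat p_n/(nc_n)=(\mu(S_n)+o_P(1))/m$. Thus $d_n^2\hat v_n^2=v_n^2+o_P(\sigma_n^2)$, and Theorem 2.1(ii) applies. ∎

**Proof of Proposition 3.1.** We may assume that $|\Lambda_n|=\lfloor\lambda n\rfloor$. Put
$$
\tilde Y_{ij}=\frac{X_{ij}-b_j}{a_j},\qquad\hat y_j=\frac{\hat b_j-b_j}{a_j},\qquad\pi_j=\frac{a_j}{b_j},\qquad\ell_j(y)=\frac{\log(1+\pi_jy)}{\pi_j}.
$$
Then $\hat y_j=o_P(1)$. By Lemmas 1.2.9 and 3.5.1 of [5], $\pi_j\to\gamma_j^+$ and
$$
\bar M_{sj}:=M_{sj}/\pi_j^s\to\prod_{i=1}^s\frac i{1-i\gamma_j^-}\quad\text{in probability},\qquad s=1,2.
$$

Let $\Lambda'=\{i\notin\Lambda_n\mid\tilde Y_i\in Q\}$. Then $|\Lambda'|/k_1$ converges in probability to a positive constant. Let $\mathcal F$ be generated by $\Lambda'$ and the $X_i$ with $i\notin\Lambda'$. Given $\mathcal F$, the vectors
$$
\omega_i=\big(\ell_j(\tilde Y_{ij}),\ell_j(\tilde Y_{ij})^2\big)_{j\le d},\qquad i\in\Lambda',
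$$
are i.i.d. and bounded. Let $\Xi_n$ be their conditionally centered sum, divided by $|\Lambda'|^{1/2}$.

We first show that the conditional law of $\Xi_n$ converges in total variation to a non-singular normal law. We use the classical splitting argument; cf. [2]. The functions $\ell_j$ converge in $C^1$ on the sides of $Q$ to diffeomorphisms. The map $(z,z')\mapsto(z_j+z_j',z_j^2+z_j'^2)_j$ has a non-zero Jacobian almost everywhere. Hence the law of a sum of two $\omega_i$ converges in total variation to a law with a density $p$.

Let $p^{(n)}$ be the density of the absolutely continuous part of the law of this sum. Then $(p^{(n)}\wedge1)*(p^{(n)}\wedge1)$ converges uniformly to the continuous non-zero function $(p\wedge1)*(p\wedge1)$. So, for large $n$, the law of a sum of four $\omega_i$ is a mixture that gives a fixed positive weight to the uniform law on a fixed cube.

Given the mixture labels, the full sum therefore contains at least a fixed multiple of $|\Lambda'|$ independent uniform summands, with probability tending to one. A sum of $l$ such summands has independent coordinates with unimodal densities bounded by $Cl^{-1/2}$. Thus a shift by $z$ changes the conditional law of $\Xi_n$ by at most $C|z|+o_P(1)$ in total variation.

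By Lindeberg's theorem, $\Xi_n$ converges weakly to a normal law, which is non-singular because $p$ is a density. After adding independent noise $\varepsilon V$, the convergence holds in total variation by Scheffé's lemma. Letting $\varepsilon\to0$ proves the claim.

Now consider the event that every $\hat y_j$ lies below the $j$th side of $Q$. It belongs to $\mathcal F$, and its probability tends to one. On it, the $\hat y_j$ are $\mathcal F$-measurable, and each $i\in\Lambda'$ contributes $(\ell_j(\tilde Y_{ij})-\ell_j(\hat y_j))^s/k_j$ to $\bar M_{sj}$. Hence $(\sqrt{k_j}\bar M_{sj})_{s,j}$ is an $\mathcal F$-measurable affine function of $\Xi_n$, whose linear part tends to an invertible diagonal matrix.

For the moment fit we have, omitting $j$,
$$
\hat\gamma=\pi\bar M_1+\chi,\qquad1+\tau/\sqrt k=(1+\pi\hat y)\bar M_1(1-\chi)-\hat\gamma\hat y.
$$
At the limit point, $(\bar M_1,\bar M_2)\mapsto(\bar M_1,\chi)$ is a local diffeomorphism and $\chi=\gamma^-$. The Jacobian of the displayed pair with respect to $(\bar M_1,\chi)$ tends to
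$$
-\frac{\gamma^+}{1-\gamma^-}-(1-\gamma^-)\ne0.
$$
Thus $\theta_n=\Psi_n(\Xi_n)$ for an $\mathcal F$-measurable map $\Psi_n$ whose derivative converges to a constant invertible matrix, locally uniformly in probability.

By a change of variables and Scheffé's lemma, the conditional law of $\theta_n-\Psi_n(0)$ converges in total variation, in probability, to a non-singular normal law. Since $X_{\Lambda_n}$ is $\mathcal F$-measurable, (M2) holds with $W_n=\theta_n$.

For the Hill fit, $1+\tau/\sqrt k=\hat\gamma b/a$ and $\hat\gamma=\pi\bar M_1$. The same argument therefore applies with $W_n=(\Gamma_{nj})_j$. ∎

**Proof of Proposition 3.2.** (i) By slicing, the variation of $\partial_j1_{S_n}$ in a box is at most $2l$ times the area of a face. So the perimeters are locally bounded, and compactness in $BV$ provides convergent subsequences.

It remains to prove (2.2). Let $\epsilon=\|A-\mathrm{id}\|$, and pass from $y$ to $Ay$ one coordinate at a time. If $y\in A^{-1}S_n\triangle S_n$, membership in $S_n$ changes at some step $j$. With the other coordinates fixed, $y_j$ must then lie within $\epsilon(1+|y_j|)$ of one of at most $2l$ endpoints. The integral of $(1+|y_j|)^{-1}$ over these values is at most $C\epsilon$.

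On the symmetric difference, $|x|$ is bounded away from $0$. Let $\Omega'$ be the image of $[\kappa,1/\kappa]^d$, and let $x_{-j}$ be $x$ without its $j$th coordinate. The $j$th step contributes at most
$$
C\epsilon\int\sup_{x_j:\,x\notin[\kappa,1/\kappa]^d}\frac{(1+|y_j|)\,x_j^{1-\gamma_j}}{(1+|x|)^{d+1}}\;dx_{-j}.\tag{4.12}
$$
If $|\gamma_j|<1$, the numerator is at most $C(x_j^\beta+x_j^{2-\beta})$ for some $\beta\in(0,1)$. The integrand is then dominated by the integrable function $C(1+|x_{-j}|)^{1-d-\beta}$, and it tends to $0$ as $\kappa\to0$. This proves (2.2).

(ii) The assumptions of [10] include the following:

- the conditions on $\eta$ in (i), and weak convergence of the marginal estimators at the rate $k^{-1/2}$;
- $m\asymp k$, $n=O(d_n)$, $\delta_n\to0$ and $\gamma_j>-1/2$;
- if $q$ is finite on $(0,\infty)$, the bound
$$
z^{(1-\gamma_1)/2}|\log z|=O(q(z))\quad\text{as }z\downarrow0,\tag{4.13}
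$$
together with the symmetric condition for the other axis.

Thus (S1), (S2) and (M1) hold. Rescale $d_n$ so that $S^*\subset\{\max_jx_j>2\}$. The second order bound (2.7) of [10] gives
$$
N_{d_n}(U(d_nx))_j=\phi_{\gamma_j}\big(x_j(1+o(1))\big)\quad\text{uniformly for }x_j\ge n/(kd_n),\tag{4.14}
$$
where $n/(kd_n)=O(1/k)$. Hence the increasing sets $S_n$ lie in $K$ and converge locally in measure to the image of $S^*$. The formula for $J_{nj}$ follows by slicing.

In (2.2), every step with $\gamma_j<1$ is covered by (4.12). Move the coordinates with $\gamma_j\ge1$ first, and consider such a step, say for $j=1$. For any fixed $\kappa_0>0$, the argument leading to (4.12) still covers the region $x_1\ge\kappa_0$.

If $x_1<\kappa_0$ and $\kappa_0$ is small, then $x_2$ is bounded away from $0$. An earlier step has changed it at most by a factor $1+o(1)$. For fixed $x_2$, the values of $x_1^{\gamma_1}$ at which membership changes form an interval of length at most $C\delta_n$. Take a point $s$ of this interval and put $z=(s+C\delta_n)^{1/\gamma_1}$. The corresponding values of $x_1$ have measure at most $C\delta_nz^{1-\gamma_1}$.

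One of the two points compared in this step lies in $S_n$, and $z\ge n/(kd_n)$ for large $n$. Therefore (4.14) yields $q(2z)\le4x_2$. If $q$ is infinite near $0$, this is impossible for small $\kappa_0$ and large $n$. Otherwise (4.13) implies $x_2\ge|\log\kappa_0|/C$ and $z^{1-\gamma_1}\le Cx_2^2/\log^2x_2$. Since $\eta\le Cx_2^{-3}$, this region contributes at most
$$
C\delta_n\int_{|\log\kappa_0|/C}^\infty\frac{dx_2}{x_2\log^2x_2}.
$$
The integral tends to $0$ as $\kappa_0\to0$, which proves (2.2). ∎
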